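\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tn}{\tilde n}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\err}{\mathsf{err}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{Poisoned Unlabeled Data Still Improves Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmon et al.\ proved that, in a $d$-dimensional Gaussian model, the $n_0$ labels that suffice for standard accuracy also suffice for $\ell_\infty$ robustness at radius $\epsilon$, given $O(\epsilon^2\sqrt{n_0d})$ clean unlabeled examples. We prove the same guarantee, in polynomial time, when an adversary reads the unlabeled pool and rewrites all but a constant fraction of it. We then determine the optimal pool size. With $n\ge n_0$ trusted labels, over a range that extends almost to the supervised sample complexity, it is $\Theta(\epsilon^2\sqrt{n_0d}/\log(1+n/n_0))$. When $n/n_0\to\infty$ in this range, the necessary and sufficient number of untouched examples is $(1+o(1))\artanh^2(\epsilon)\sqrt{n_0d}/(2\log(n/n_0))$, whether the adversary controls 1\% or 99\% of the pool. The logarithmic gain uses exhaustive search, and a low-degree lower bound suggests that efficient learners cannot obtain it.
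\end{abstract}

\section{Introduction}

A classifier that withstands small perturbations of its input can take far more data to learn than one that is merely accurate. Schmidt et al.~\cite{schmidt} exhibit this in a Gaussian model. There, $n_0$ labeled examples give nontrivial standard accuracy, while robust accuracy requires order $n_0R/\log d$ examples, where $R=\epsilon^2\sqrt{d/n_0}$ is large. The main theorem of Carmon, Raghunathan, Schmidt, Liang and Duchi~\cite[Theorem~2]{carmon} shows that the extra examples need no labels: self-training with $n\ge n_0$ labels and $288\,n_0R$ unlabeled examples has expected robust error at most $10^{-3}$.

That theorem assumes the unlabeled examples come from the true distribution. Such data is cheap largely because nobody inspects it, which also makes it easy to tamper with~\cite{carlini}. A single inserted point of large norm takes over the self-training estimator. Existing extensions allow pure noise~\cite{carmon} or samples from a nearby distribution~\cite{deng}. In this paper we let an adversary who has seen the whole pool replace all but an $\alpha$ fraction of it with arbitrary vectors.

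Our learners reverse the roles that the two datasets play in self-training. The pool proposes classifiers, and the labels choose among them. This works because the pool is much smaller than the dimension, so even a poisoned pool leaves few options to choose from.

The first part of the paper gives upper bounds. For any fixed $\alpha$, projecting the labeled mean onto a subspace built from the pool achieves the rate of~\cite{carmon} in polynomial time, and for fixed $\epsilon$ it needs only one label. A second learner needs
\begin{equation}\label{eq:intro}
(1+o(1))\,\frac{\artanh^2(\epsilon)\sqrt{n_0d}}{2\log(n/n_0)}
\end{equation}
untouched examples when $1\ll n/n_0\le R$. It improves on the rate of~\cite{carmon} by an unbounded factor, despite the poison.

The second part shows that these bounds are optimal for every fixed $\alpha<1$. This includes the constant in~\eqref{eq:intro}, as long as $n=o(n_0R/\log R)$. In particular, with $n_0$ labels the rate $n_0R$ is the minimax rate for poisoned pools. The lower bound comes from an explicit attack that leaves the pool looking clean but makes its most informative coordinates useless.

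Section~\ref{sec:setup} defines the problem and Section~\ref{sec:theory} states the results. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendix.

\section{Setup}\label{sec:setup}

\paragraph{Gaussian model.}
The label $y$ is uniform on $\{-1,1\}$ and $x\mid y\sim\cN(y\mu,\sigma^2I_d)$. We use the scaling of~\cite{carmon},
\[
\epsilon\in(0,\tfrac12],\qquad \|\mu\|^2=d,\qquad \sigma^2=\sqrt{n_0d},\qquad n_0\ge1,
\]
and abbreviate
\[
S=d/\sigma^2=\sqrt{d/n_0},\qquad R=\epsilon^2S,\qquad a=\artanh\epsilon\in[\epsilon,1.1\epsilon].
\]
Thus $\epsilon^2\sigma^2=n_0R$. The learner knows all parameters except $\mu$.

\paragraph{Poisoned semisupervised learning.}
The learner receives $n\ge1$ independent labeled examples and a pool $\tx_1,\dots,\tx_{\tn}$. To form the pool, we draw $\tn$ further examples $(\tx_i^\circ,\ty_i)$ and hand them to a \emph{poisoner}. It may return any vectors, provided $\tx_i=\tx_i^\circ$ for at least $\alpha\tn$ indices, which we call \emph{untouched}. The poisoner knows $\mu$, the clean pool, the hidden labels $\ty_i$ and the learning algorithm. It does not see the labeled sample or the learner's random bits. The case $\alpha=1$ is the setting of~\cite[Theorem~2]{carmon}.

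\paragraph{Error metrics.}
The robust error of a classifier $f$ is
\[
\err_\mu(f)=\P\big(f(x')\ne y\text{ for some }\|x'-x\|_\infty\le\epsilon\big).
\]
The \emph{risk} of a learner is the supremum of its expected robust error over all $\mu$ and all poisoners. Let $\varphi$ and $Q$ be the standard normal density and upper tail. For $f_\theta(x)=\sign(\theta^\top x)$ the worst perturbation is $-y\epsilon\sign(\theta)$, so
\begin{equation}\label{eq:margin}
\err_\mu(f_\theta)=Q\Big(\frac{\mar_\mu(\theta)}{\sigma}\Big),\qquad
\mar_\mu(\theta)=\frac{\mu^\top\theta-\epsilon\|\theta\|_1}{\|\theta\|}.
\end{equation}
Our learners use the labeled sample only through $\hat\mu=\frac1n\sum_iy_ix_i$. Our lower bounds apply to all learners and all classifiers.

\section{Theoretical results}\label{sec:theory}

\subsection{Learning from a poisoned pool in polynomial time}

The first learner outputs $f_{P\hat\mu}$, where $P$ projects onto a subspace computed from the pool.

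\begin{theorem}\label{thm:efficient}
There are universal constants $C_0,r$ such that the following holds. Let $\alpha\in(0,1]$, $\min\{\epsilon^2,\alpha^2\}S\ge r$ and $\xi=\epsilon^2\big(1+\frac{n_0}{\alpha n}\big)$. A polynomial-time learner has risk at most $10^{-3}$ if either
\[
\textup{(a)}\ \ \xi\le\frac1{2C_0}\ \text{ and }\ \tn\ge\frac{C_0\xi\sigma^2}{\alpha},
\qquad\text{or}\qquad
\textup{(b)}\ \ \tn\ge\frac{C_0\sigma^2}{\alpha^2}.
\]
\end{theorem}

For $n\ge n_0$ we have $\xi\le2\epsilon^2/\alpha$, so one of the two cases applies whenever $\tn\ge4C_0^2\alpha^{-3}n_0R$. For fixed $\alpha$ this is the rate of~\cite{carmon}; we have not optimized the constant. Case (b) holds with a single label.

We prove the theorem in Appendix~\ref{app:efficient}. In case (a) the subspace is the span of a random subsample. The span contains the signed sum of the untouched points whatever the other points are, and its dimension is small enough that little of the noise in $\hat\mu$ survives projection. In case (b) we cut the dimension to $O(1/\alpha)$ with the filter of~\cite{sift}.

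\subsection{Trading labels for unlabeled data}

More labels let us choose from a richer family. Let $\soft_\lambda(v)=\sign(v)(|v|-\lambda)_+$, applied coordinatewise. The \emph{search learner} has an integer parameter $k$ and a threshold $\lambda$, and takes three steps.
\begin{enumerate}
\item Draw a uniformly random set $I$ of $N=\min\{\tn,\lceil2k/\alpha\rceil\}$ pool indices.
\item For each $w\in\{-1,0,1\}^I$ with exactly $k$ nonzero entries, form
\[
\theta_w=\soft_\lambda\Big(\frac1{\sigma\sqrt k}\sum_{i\in I}w_i\tx_i\Big).
\]
\item Output $f_{\theta_w}$ for the nonzero $\theta_w$ that maximizes $\mar_{\hat\mu}(\theta_w)$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1]$ there is $K=K(\delta)$ such that the following holds. Let $\alpha\in(0,1]$, $\ell=\log(6e/\alpha)$ and $\kappa=\min\{n/n_0,R\}$. If $\kappa\ge K\ell$, then for suitable $k$ and $\lambda$ the search learner satisfies
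\[
\alpha\tn\ge(1+\delta)\frac{a^2\sqrt{n_0d}}{2\log(\kappa/\ell)}
\quad\Longrightarrow\quad \textup{risk}\le10^{-3}.
\]
\end{theorem}

The pool size here grows as $1/\alpha$, up to the term $\ell$ inside the logarithm. Self-training needs $1/\alpha^2$ on the pure-noise contamination of~\cite[Theorem~3]{carmon}, which is one possible poisoner.

The proof is in Appendix~\ref{app:upper}. One candidate thresholds a correctly signed sum of $k$ untouched points. It has a positive robust margin once $\tanh(\lambda\sqrt k/\sigma)>\epsilon$, so a higher threshold allows a smaller $k$. But a higher threshold also shrinks the squared margin by a factor of about $e^{-\lambda^2/2}$. The labels can still pick a good candidate out of $e^{k\ell}$ as long as $e^{\lambda^2/2}\ll\kappa/\ell$.

\subsection{A matching lower bound}

Any constant fraction of poison makes this tradeoff unavoidable.

\begin{theorem}\label{thm:lower}
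For every $\alpha\in(0,1)$ and $\delta\in(0,\frac12)$ there is $K=K(\alpha,\delta)$ such that, for $R\ge K$ and $n\le n_0R/(K\log R)$, every learner satisfies
\[
\alpha\tn\le(1-\delta)\frac{a^2\sqrt{n_0d}}{2\log(K+n/n_0)}
\quad\Longrightarrow\quad \textup{risk}\ge\frac12-\delta.
\]
\end{theorem}

Let $\tn^\star$ be the least integer such that risk $10^{-3}$ is attainable for every $\tn\ge\tn^\star$. Using Theorem~\ref{thm:efficient} when $n/n_0$ is bounded and Theorem~\ref{thm:upper} otherwise gives our main result.

\begin{corollary}
Fix $\alpha\in(0,1)$. There is $K$ such that for $R\ge K$ and $n_0\le n\le n_0R/(K\log R)$,
\[
\tn^\star=\Theta\Big(\frac{\epsilon^2\sqrt{n_0d}}{\log(2+n/n_0)}\Big),
\]
with constants depending only on $\alpha$. If the constants may also depend on $\epsilon$, the formula holds down to $n=1$. If $R\to\infty$, $n/n_0\to\infty$ and $n=o(n_0R/\log R)$, then uniformly in $\epsilon$,
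\[
\alpha\,\tn^\star=(1+o(1))\,\frac{\artanh^2(\epsilon)\sqrt{n_0d}}{2\log(n/n_0)}.
\]
\end{corollary}

At the upper end of the range of $n$, the labeled sample is already of the same order as the required pool. The lower bound needs $\alpha<1$, and we make no optimality claim for clean pools.

We prove Theorem~\ref{thm:lower} in Appendices~\ref{app:null}--\ref{app:lower}. Take $\mu$ uniform on $\{-1,1\}^d$. In a small clean pool, only the rare coordinates with an unusually large signed sum have posterior mean above $\epsilon$ in absolute value. The poisoner makes the sum uninformative on exactly those coordinates. It cannot erase what the untouched points say about $\mu$, so it moves that information into a high-degree function of the unknown untouched set. The attack has a closed form, and a second moment computation shows that $n$ labels cannot detect it.

\subsection{Efficient learners and leaked labels}

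The search learner takes exponential time. The same attack gives evidence that this is necessary, in the low-degree framework~\cite{kwb}.

\begin{proposition}\label{prop:lowdeg}
For $\alpha\in(0,1)$ there are $K,c_\alpha,C_\alpha>0$ such that the following holds. Let $R\ge K$, $n\le n_0R/(K\log R)$ and $\frac12c_\alpha n_0R\le\alpha\tn\le c_\alpha n_0R$. There are two laws $\P_0,\P_1$ for the training data, the hidden labels of the pool and one test example, such that:
\begin{enumerate}
\item[(i)] For any learner with risk at most $10^{-3}$, its classifier errs on an explicit perturbation of the test example with probability at most $10^{-3}$ under $\P_1$, and at least $0.4$ under $\P_0$.
\item[(ii)] Every polynomial $p$ of degree $D\le\epsilon\sigma/C_\alpha$ satisfies
$|\E_1p-\E_0p|\le\frac{C_\alpha D}{\epsilon\sigma}\sqrt{\operatorname{Var}_0p}$.
\end{enumerate}
\end{proposition}

For fixed $\epsilon$, beating Theorem~\ref{thm:efficient} by more than a constant factor therefore solves a testing problem on which polynomials of degree $o(d^{1/4})$ have vanishing advantage. This is evidence of hardness, and is not a lower bound against all efficient algorithms.

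Finally, when the poisoner controls half of the pool, the labeled sample has to be kept secret.

\begin{proposition}\label{prop:leak}
Let $\alpha\le\frac12$, let $R$ exceed a universal constant, and let $n\le n_0R/(64\log d)$. If the poisoner sees the labeled sample, then every learner has risk at least $0.49$, for every even $\tn$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Related work}\label{sec:related}

\paragraph{Unlabeled data for robustness.}
The closest work is~\cite{carmon}, whose Theorems 2 and 3 we extend. Uesato et al.~\cite{uesato} independently analyzed self-training in the same model. Zhai et al.~\cite{zhai} use PCA with one label and order $d$ unlabeled examples. Deng et al.~\cite{deng} allow independent samples from a nearby sub-Gaussian mixture and use order $\epsilon^2\sqrt d\log d$ of them. Attias et al.~\cite{attias} characterize the label complexity in the distribution-free setting. None of these results allows an adversary to choose unlabeled points.

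\paragraph{Robust Gaussian classification.}
Soft thresholding of the mean gives the optimal $\ell_\infty$-robust classifier when $\mu$ is known~\cite{bhagoji,dobriban}, and Dan et al.~\cite{dan} analyze the plug-in version. Bounding robust error from below by a prior on $\mu$ and a shift of the test point is due to Schmidt et al.~\cite{schmidt} and was refined by Bhagoji et al.~\cite{bhagoji}. Lemma~\ref{lem:null} adapts that argument.

\paragraph{Learning from untrusted data.}
Our setting is an instance of the semi-verified model of Charikar et al.~\cite{csv}, who also proposed using trusted data to select from a list. The filter in Theorem~\ref{thm:efficient}(b) is the SIFT procedure of Diakonikolas et al.~\cite{sift}, with the analysis adapted to two symmetric clusters. Combining such a subspace with trusted samples appears in~\cite{byz}. These works concern mean estimation in $\ell_2$, while the pools in Theorem~\ref{thm:upper} are too small to estimate $\mu$ consistently. Canonne et al.~\cite{canonne} study adaptive contamination with fewer samples than dimensions, for mean testing.

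\paragraph{Moment matching.}
Hiding a direction by matching Gaussian moments, with a Gaussian-smoothed quadrature rule, comes from Diakonikolas et al.~\cite{dks}. Our second moment computation resembles those for single-index models~\cite{damian}, with coordinates in the role of samples. The additional constraint here is that the untouched points must keep their exact joint law with $\mu$. Lemma~\ref{lem:construct} is built to satisfy it.

\section{Conclusion}\label{sec:conclusion}

In the Gaussian model, unlabeled data closes the gap between standard and robust learning even when most of it is hostile, and the optimal pool size depends logarithmically on the number of trusted labels. Several questions remain. What is the optimal pool size when the poisoned fraction tends to zero? What is the right dependence on $\alpha$ when there are fewer than $n_0\log(1/\alpha)$ labels? And can a small trusted sample protect the robust self-training of neural networks in a similar way?

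\part*{Supplementary Material}
\appendix

\section{Theoretical results}

\subsection{Preliminaries}

Below, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\zeta\sim\cN(0,1)$. We write $\hat\mu=\mu+\tau g$, where $\tau^2=\sigma^2/n$ and $g\sim\cN(0,I_d)$ is independent of the pool. We use four standard facts.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. A $d\times N$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt N$.
\item The ratio $\varphi(x)/Q(x)$ is increasing, and for $x>0$ it lies in $[x,x+1/x]$.
\item The moment generating function of a hypergeometric variable is at most that of the corresponding binomial~\cite{hoeffding}.
\item For Lipschitz $F$, standard Gaussian $Z$ and $u\in\R$, Pisier's inequality~\cite{pisier} gives
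\begin{equation}\label{eq:pisier}
\E e^{u(F(Z)-\E F(Z))}\le\E e^{\pi^2u^2\|\nabla F(Z)\|^2/8}.
\end{equation}
\end{itemize}

\paragraph{Subsampling.}
Both learners choose an integer $k\le\lceil\alpha\tn\rceil$ and a uniformly random index set $I$ of size $N=\min\{\tn,\lceil2k/\alpha\rceil\}\le3k/\alpha$. With probability at least $1-e^{-k/4}$, the set $I$ contains a set $G$ of $k$ untouched indices. This is certain if $N=\tn$. Otherwise the number of untouched indices in $I$ has mean at least $2k$, and the Chernoff bound applies.

Write $\ty_i\tx_i^\circ=\mu+\sigma z_i$. Given $I$, the matrix $\mathbf Z$ with columns $(z_i)_{i\in I}$ is standard Gaussian. The set $G$ may depend on $\mathbf Z$, so all our estimates are uniform in $G$.

\subsection{Performance of the projection learner}\label{app:efficient}

\begin{lemma}\label{lem:proj}
Let $R\ge2500$. Let $P$ be a fixed orthogonal projection of rank at most $\rho$, and let $\|P\mu\|\ge p>0$. If
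\begin{equation}\label{eq:projcond}
\frac{p^2}{p+6\tau\sqrt\rho}\ge\frac53\,\epsilon\sqrt d,
\end{equation}
then $\err_\mu(f_{P\hat\mu})\le Q(\sqrt R/2)$ with probability at least $1-2e^{-12}$.
\end{lemma}

\begin{proof}
The left side of~\eqref{eq:projcond} increases with $p$, so we may take $p=\|P\mu\|$. The condition implies $p\ge\epsilon\sqrt d=\sigma\sqrt R\ge50\tau$. With the stated probability, $g^\top P\mu\ge-5p$ and $\|Pg\|\le\sqrt\rho+5\le6\sqrt\rho$. Then $\theta=P\hat\mu$ satisfies $\mu^\top\theta\ge0.9p^2$ and $\|\theta\|\le p+6\tau\sqrt\rho$. Since $\|\theta\|_1\le\sqrt d\|\theta\|$, we get $\mar_\mu(\theta)\ge\epsilon\sqrt d/2$. Now apply~\eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Take $C_0=2\cdot10^6$ and $r$ large. Set $k=\lceil C_0\xi\sigma^2\rceil$ in case (a) and $k=\lceil C_0\sigma^2/\alpha\rceil$ in case (b). In both cases $k\ge R$ and $N\le d$. Except with probability $e^{-k/4}+e^{-d/2}+e^{-12}$, the set $G$ exists and
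\[
\|\mathbf Z\|_{\rm op}\le3\sqrt d,\qquad\|\mathbf Z^\top\mu\|\le6\sqrt{dN}.
\]
On this event we construct $P$ from the pool and verify~\eqref{eq:projcond}. The theorem then follows from Lemma~\ref{lem:proj}.

\emph{Case (a).} Let $P$ project onto the span of $(\tx_i)_{i\in I}$. The span contains $v=k\mu+\sigma\mathbf Z1_G$. Since $k\le\sigma^2$,
\[
\mu^\top v\ge kd-6\sigma\sqrt{dNk}\ge kd\Big(1-6\sqrt{\tfrac3{\alpha S}}\Big)\ge\frac{kd}2,
\qquad
\|v\|\le k\sqrt d+3\sigma\sqrt{dk}\le4\sigma\sqrt{dk}.
\]
Hence $\|P\mu\|\ge p:=\sqrt{kd}/(8\sigma)$. With $x^2=n_0/(\alpha n)$ we have $\tau^2N\le192x^2p^2$. So the left side of~\eqref{eq:projcond}, with $\rho=N$, is at least
\[
\frac p{1+84x}\ge\frac{\sqrt{C_0\xi d}}{680\sqrt{1+x^2}}\ge2\epsilon\sqrt d.
\]

\emph{Case (b).} Let $\Lambda=9\sigma^2d$ and $\rho=\lceil12/\alpha\rceil$. Start with weights $w_i=1$ for $i\in I$. Let $(\lambda_l,u_l)$ be the eigenpairs of $\Sigma_w=\sum_{i\in I}w_i\tx_i\tx_i^\top$ in decreasing order. While $\lambda_\rho\ge\rho\Lambda$, let $\mathbf B$ have rows $u_l^\top/\sqrt{\lambda_l}$ for $l\le\rho$, compute the scores $c_i=\|\mathbf B\tx_i\|^2$, and update
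\[
w_i\leftarrow w_i\Big(1-\frac{c_i}{\max_{j:w_j>0}c_j}\Big).
\]
Each round zeroes a weight, so there are at most $N$ rounds. Let $P$ project onto the final $u_1,\dots,u_\rho$.

In each round $\sum_{i\in I}w_ic_i=\rho$. Let $X$ have columns $\sqrt{w_i}\,\ty_i\tx_i$ for $i\in G$. Then $XX^\top\preceq\Sigma_w$, so $\|\mathbf BX\|_{\rm op}\le1$. Also $X$ is a rank-one matrix plus a matrix of norm at most $\sqrt\Lambda$. Hence all singular values of $\mathbf BX$ after the first are at most $\|\mathbf B\|_{\rm op}\sqrt\Lambda\le\rho^{-1/2}$, and
\[
\sum_{i\in G}w_ic_i=\|\mathbf BX\|_F^2\le2.
\]
So $G$ bears at most a $2/\rho$ share of the weight removed, and it loses at most $2N/\rho\le k/2$ in total.

At termination, every unit vector $u$ with $Pu=0$ satisfies
\[
\sqrt{\rho\Lambda}\ge\|X^\top u\|\ge\sqrt{k/2}\,|u^\top\mu|-\sqrt\Lambda.
\]
Thus $\|(I_d-P)\mu\|^2\le8\rho\Lambda/k\le936d/C_0$, and we may take $p=0.99\sqrt d$. Finally $6\tau\sqrt\rho\le6\sqrt{13d/(\alpha S)}\le0.01\sqrt d$. Since $\epsilon\le\frac12$, condition~\eqref{eq:projcond} holds.
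\end{proof}

\subsection{Performance of the search learner}\label{app:upper}

We need a bound on the margin of a thresholded sum that holds for every $\mu$, with a failure probability small enough for a union bound over $G$.

\begin{lemma}\label{lem:soft}
Let $\lambda\ge1$, $0<s\lambda\le1$, $q=2Q(\lambda)$, and suppose $\Delta:=1-\epsilon/\tanh(s\lambda)>0$. For $Z\sim\cN(0,I_d)$, the vector $\theta=\soft_\lambda(s\mu+Z)$ is nonzero and satisfies
\[
\mar_\mu(\theta)\ge\frac\Delta6\sqrt{s^2dq}
\qquad\text{with probability at least }1-2\exp\Big(-\frac{\Delta^2s^2dq}{864\lambda^2}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Moments.} Let $p(v)$, $\bar p(v)$ and $p_2(v)$ be the expectations of $\soft_\lambda(v+\zeta)$, its absolute value and its square. The function $p$ is odd, and the other two are even. Differentiating gives
\begin{align*}
p'(v)&=Q(\lambda-v)+Q(\lambda+v),& p''(v)&=\varphi(\lambda-v)-\varphi(\lambda+v),\\
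\bar p''(v)&=\varphi(\lambda-v)+\varphi(\lambda+v),& \bar p'''(v)&=\lambda p''(v)-v\bar p''(v),
\end{align*}
and $p_2'=2p$. Put $M=\E\mu^\top\theta=\sum_j\mu_jp(s\mu_j)$, a sum of nonnegative terms, and $\epsilon_1=\tanh(s\lambda)$. We claim that
\begin{equation}\label{eq:moments}
M\ge sdq,\qquad\E\|\theta\|^2\le3M/s,\qquad\epsilon_1\E\|\theta\|_1\le M.
\end{equation}
The first bound holds because $p$ is convex on $[0,\infty)$ with $p(0)=0$ and $p'(0)=q$. Convexity also gives $p_2(v)\le p_2(0)+vp(v)$. Since $Q(\lambda+x)\le e^{-\lambda x}Q(\lambda)$ for $x\ge0$, we have $p_2(0)\le2q$. So $\E\|\theta\|^2\le2dq+sM\le3M/s$.

For the third bound, let $\gamma(v)=vp(v)-s\epsilon_1\bar p(v)$. For $v>0$,
\[
\frac{\gamma'(v)}v=p'(v)+\frac1v\int_0^v(p'-s\epsilon_1\bar p'').
\]
The integrand is nondecreasing, since its derivative is at least $(1-s\epsilon_1\lambda)p''\ge0$. So $\gamma'(v)/v$ is nondecreasing, which means that $\gamma$ is a convex function of $v^2$. Jensen's inequality and $\|\mu\|^2=d$ give
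\[
s\big(M-\epsilon_1\E\|\theta\|_1\big)=\sum_j\gamma(s\mu_j)\ge d\gamma(s)
=2dse^{-s^2/2}\int_\lambda^\infty(z-\lambda)(\sinh sz-\epsilon_1\cosh sz)\varphi(z)\,dz\ge0.
\]

\emph{Concentration.} Let $F=\mu^\top\theta-\epsilon\|\theta\|_1$, so that $\E F\ge\Delta M$. Let $w_j=\mu_j^2+\epsilon^2$, and let $b_j$ indicate that $\theta_j\ne0$. Then $\|\nabla F\|^2\le2\sum_jw_jb_j$, and~\eqref{eq:pisier} gives
\[
\E e^{-u(F-\E F)}\le\prod_j\E e^{3u^2w_jb_j}.
\]
Take $0\le u\le s/(4\lambda)$, and call $j$ \emph{large} if $s|\mu_j|>2\lambda$. Since $p(v)\ge v-\lambda$, each large $j$ has $w_j\le2\mu_j^2\le4\mu_jp(s\mu_j)/s$. The large coordinates thus contribute a factor of at most $e^{12u^2M/s}$.

For the other coordinates $w_j\le5\lambda^2/s^2$, so $3u^2w_j\le1$. As $\E b_j=p'(s\mu_j)$, each contributes at most $\exp(6u^2w_jp'(s\mu_j))$. For $v\ge0$ we have $p''(v)\le\varphi(\lambda-v)\le2\lambda p'(v)$, so $p'(v)\le q+2\lambda|p(v)|$ for all $v$. By~\eqref{eq:moments},
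\[
\sum_{j\text{ not large}}w_jp'(s\mu_j)\le\frac54dq+\frac{4\lambda^2M}s+2\lambda\epsilon^2\E\|\theta\|_1\le\frac{7\lambda^2M}s.
\]
Altogether $\E e^{-u(F-\E F)}\le e^{54u^2\lambda^2M/s}$. Markov's inequality with $u=\Delta s/(216\lambda^2)$ gives
\[
\P(F\le\Delta M/2)\le\exp\Big(-\frac{\Delta^2sM}{864\lambda^2}\Big).
\]
The norm $\|\theta\|$ is $1$-Lipschitz in $Z$, so $\P(\|\theta\|>3\sqrt{M/s})\le e^{-M/(2s)}\le e^{-sM/2}$. Outside these two events $\mar_\mu(\theta)\ge\Delta\sqrt{sM}/6$. Finally, $sM\ge s^2dq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
L=\log\frac\kappa\ell,\qquad k=\Big\lceil(1+\delta)\frac{a^2\sigma^2}{2L}\Big\rceil,\qquad s=\frac{\sqrt k}\sigma,\qquad b=a\sqrt{1+\delta/2},\qquad\lambda=\frac bs.
\]
Since $L\le\log R$, we have $k\ge R/(2\log R)$, which is large when $K$ is. Hence $L/2\le\lambda^2\le(2-\delta/2)L$, and in particular $\lambda\ge1$. Also $s\lambda=b\le0.7$. As $\tanh'\ge\frac12$ on $[0,0.7]$, we get $\Delta\ge(b-a)/(2b)\ge\delta/12$. Using $q\ge\varphi(\lambda)/\lambda$,
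\[
\Gamma:=\frac{q\kappa}{\ell\lambda^2}\ge\frac{e^{\delta L/4}}{\sqrt{2\pi}\,(2L)^{3/2}}.
\]
So $\Delta^2\Gamma$ exceeds any given constant once $K(\delta)$ is large enough.

There are at most $\binom Nk2^k\le e^{k\ell}$ candidates. For each $k$-subset $G$ of $I$, apply Lemma~\ref{lem:soft} with $Z=k^{-1/2}\sum_{i\in G}z_i$. Since $s^2dq=kSq\ge k\ell\lambda^2\Gamma$, its conclusion holds for all $G$ at once, except with probability $2\exp(k\ell-\Delta^2\Gamma k\ell/864)\le2e^{-k\ell}$. If $G$ is untouched, the resulting vector is the candidate with $w_i=\ty_i1\{i\in G\}$. So some candidate has $\mar_\mu\ge\Delta\sqrt{kSq}/6$.

The candidates are independent of $g$, and $\mar_{\hat\mu}(\theta)-\mar_\mu(\theta)=\tau g^\top\theta/\|\theta\|$. Except with probability $2e^{-k\ell}$, all these differences are at most $2\tau\sqrt{k\ell}$ in absolute value. Since $\tau^2\le S/\kappa$, we have $\tau^2k\ell\le kSq/\Gamma$. The selected candidate $\hat\theta$ therefore satisfies
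\[
\mar_\mu(\hat\theta)\ge\Big(\frac\Delta6-\frac4{\sqrt\Gamma}\Big)\sqrt{kSq}\ge\frac\Delta{12}\sqrt{kSq}.
\]
Moreover $kSq/\sigma^2=b^2Sq/\lambda^2\ge Rq/\lambda^2\ge\Gamma$. By~\eqref{eq:margin}, the risk is at most
\[
Q(\Delta\sqrt\Gamma/12)+e^{-k/4}+4e^{-k\ell},
\]
which is below $10^{-3}$ for large $K$.
\end{proof}

\subsection{Weak side information does not give robustness}\label{app:null}

\begin{lemma}\label{lem:null}
Let $R\ge4$, $\delta'\in(0,1]$ and $n\le\delta'^2n_0R/(16\log R)$. Let $(\mu_j,v^{(j)})$, $j\le d$, be i.i.d.\ pairs with $\mu_j$ uniform on $\{-1,1\}$ and
\[
\big|\E[\mu_j\mid v^{(j)}]\big|\le\tanh((1-\delta')a).
\]
Suppose a learner sees $v$ and $n$ fresh labeled examples. Let $\bar\mu$ be the posterior mean of $\mu$ given these data, and let $\nu$ be $\bar\mu$ clipped to $[-\epsilon,\epsilon]^d$. For a fresh example $(x,y)$, the learner's classifier errs on $x-y\nu$ with probability at least $\frac12-5/\sqrt R$.
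\end{lemma}

\begin{proof}
Let $\vartheta=n/\sigma^2\le\delta'\epsilon/2$ and $H_j=\vartheta\hat\mu_j$, so that $H_j\mid\mu_j\sim\cN(\vartheta\mu_j,\vartheta)$. Given the data, the $\mu_j$ are independent, and
\[
\artanh\bar\mu_j=\artanh\E[\mu_j\mid v^{(j)}]+H_j.
\]
Hence $|\bar\mu_j-\nu_j|\le(|H_j|-\delta'\epsilon)_+$. With $x_0=\delta'\epsilon/(2\sqrt\vartheta)$ we have $x_0^2\ge4\log R$, so
\begin{equation}\label{eq:excess}
\E(\bar\mu_j-\nu_j)^2\le\vartheta\,\E(|\zeta|-x_0)_+^2\le\vartheta e^{-x_0^2/2}\le\epsilon^2/R^2.
\end{equation}

Condition on the data. Given $y=\pm1$, the coordinates of $(x-y\nu)/\sigma$ are independent. Coordinate $j$ has the density $p_\pm$ of $\pm X+\zeta$, where $X=(\mu_j-\nu_j)/\sigma$ and $|X|\le2/\sigma\le1$. We have $p_++p_-\ge2e^{-1/2}\varphi\ge\varphi$. Expanding in Hermite polynomials,
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}\varphi
=4\sum_{i\text{ odd}}\frac{(\E X^i)^2}{i!}\le\frac{4(\bar\mu_j-\nu_j)^2}{\sigma^2}+\frac{64}{\sigma^6}.
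\]
The squared total variation distance between the two product laws is at most the sum of these quantities over $j$. By~\eqref{eq:excess}, its expectation is at most $4/R+64d/\sigma^6\le68/R$. The error probability is thus at least $\frac12(1-\sqrt{68/R})$.
\end{proof}

\subsection{A moment-matching construction}

In a clean pool, the correlation between $\mu_j$ and the normalized signed sum $z$ of coordinate $j$ enters the density through a term $\sinh tz$. The next lemma replaces this term by a weak part $\psi_0$ and a hidden part $\psi_1$. Property (b) says that the untouched points are unaffected by the replacement.

\begin{lemma}\label{lem:construct}
There is a universal $C_1$ such that the following holds for $\eta\in(0,\frac12]$ and $\lambda,t>0$ with $\eta\lambda^2\ge C_1$ and $t\lambda\le0.6$. Let $Z,U$ be independent standard normals and $A=\sqrt{1-\eta}\,Z+\sqrt\eta\,U$. There are functions $\psi_0(z)$ and $\psi_1(z,u)$, odd in $z$, such that
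\begin{enumerate}
\item[(a)] $|\psi_0(z)+\psi_1(z,u)|\le\cosh tz$;
\item[(b)] $\E[\psi_0(Z)+\psi_1(Z,U)\mid A]=\E[\sinh tZ\mid A]$;
\item[(c)] $\E[\psi_1(z,U)U^i]=0$ for all $z$ and $i=0,\dots,5$;
\item[(d)] $|\psi_0(z)|\le\tanh(t(\lambda+C))\cosh tz$;
\item[(e)] $|\psi_1(z,u)|\le4|\sinh tz|\,1\{|z|\ge\lambda\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A density in $u$.} Let $\zeta'$ be independent of $\zeta$ and take the values $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Let $h$ be the density of $(\zeta+\zeta')/\sqrt2$. The first five moments of $\zeta'$ are Gaussian, so the same holds for $h$. Explicitly,
\[
\frac{h(u)}{\varphi(u)}=\sqrt2\,e^{-u^2/2}\Big(\frac23+\frac{e^{-3/2}}3\cosh\sqrt6u\Big).
\]
For $|u|\le1$ this is at most $\sqrt2(\frac23+\frac13e^{-3/2}\cosh\sqrt6)<1.6$. For $|u|\ge1$, use $e^{-u^2/2}\cosh\sqrt6u\le(e^3+1)/2$ to bound it by $\sqrt2(\frac23e^{-1/2}+\frac13\cosh\frac32)<1.7$. Since $h$ is a mixture of three Gaussians of variance $\frac12$, we obtain
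\begin{equation}\label{eq:h}
h\le1.7\varphi,\qquad|h^{(6)}(u)|\le C(1+u^6)h(u)\le Ce^{-u^2/4}\varphi(u).
\end{equation}

\emph{A function of $z$.} Let $V(z)=\sinh(tz)\varphi(z)$ and
\[
W_0(z)=\frac1{5!}\int_0^\infty x^5V(z+x)\,dx,\qquad\text{so that }W_0^{(6)}=V.
\]
For $z\ge\lambda$ we have $(\log V)'(z)\le t+1/z-z\le-z/2$. Hence $|W_0^{(i)}(z)|\le(2/z)^{6-i}V(z)$ for $0\le i\le6$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $W$ be the odd function with $W(z)=\chi(z-\lambda)W_0(z)$ for $z\ge0$. It is smooth, vanishes on $[-\lambda,\lambda]$, and decays rapidly with all its derivatives. By the Leibniz rule, for $z\ge\lambda$,
\begin{equation}\label{eq:W}
\frac{W^{(6)}(z)}{\varphi(z)}=\big(\chi(z-\lambda)+e_1(z)\big)\sinh tz,\qquad|e_1(z)|\le\frac C\lambda\,1\{z\le\lambda+1\}.
\end{equation}
Now define
\[
\Psi(z,u)=\frac{\big(\frac{1-\eta}\eta\big)^3W(z)h^{(6)}(u)-W^{(6)}(z)h(u)}{\varphi(z)\varphi(u)},
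\]
\[
\psi_0(z)=\sinh tz-\frac{W^{(6)}(z)}{\varphi(z)},\qquad\psi_1(z,u)=\frac{W^{(6)}(z)}{\varphi(z)}+\Psi(z,u).
\]
Then $\psi_0+\psi_1=\sinh tz+\Psi$.

\emph{Property (b).} For real $\omega$, six integrations by parts show that $\E[\Psi(Z,U)e^{\mathrm i\omega A}]$ is a multiple of
\[
\Big(\frac{1-\eta}\eta\Big)^3(\omega\sqrt\eta)^6-(\omega\sqrt{1-\eta})^6=0.
\]
So $\E[\Psi(Z,U)\mid A]=0$.

\emph{Property (c).} For fixed $z$, the function $\psi_1(z,\cdot)\varphi$ is a linear combination of $\varphi-h$ and $h^{(6)}$. Both integrate to zero against polynomials of degree at most five.

\emph{Property (d).} By~\eqref{eq:W}, $\psi_0$ vanishes for $|z|>\lambda+1$. Elsewhere its absolute value is at most $(1+C/\lambda)\tanh(t(\lambda+1))\cosh tz$. Since $\tanh'\ge\frac12$ on $[0,0.7]$, we have $(1+x)\tanh y\le\tanh((1+2x)y)$ for $x,y\ge0$ with $(1+2x)y\le0.7$. This gives (d).

\emph{Properties (a) and (e).} By oddness, and because $\Psi=0$ for $|z|\le\lambda$, it suffices to consider $z\ge\lambda$. There, (a) is equivalent to $-e^{tz}\le\Psi\le e^{-tz}$. By~\eqref{eq:h} and~\eqref{eq:W},
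\[
\Psi=\sinh(tz)\frac{h(u)}{\varphi(u)}\big(e_2(z,u)-\chi(z-\lambda)-e_1(z)\big),\qquad|e_2|\le\frac{C(1+u^6)}{(\eta z^2)^3}.
\]
For large $C_1$ we have $|e_2|h/\varphi\le10^{-3}e^{-u^2/4}$ and $|e_1|\le10^{-3}$. Hence $|\Psi|\le2\sinh tz\le e^{tz}$. This proves the lower bound on $\Psi$, and with~\eqref{eq:W} it proves (e).

For the upper bound, first let $z\le\lambda+1$. Then $tz\le1$, so $\Psi\le3\cdot10^{-3}\sinh1\le e^{-tz}$. If $z>\lambda+1$, then $\Psi>0$ requires $e_2>1$, which forces $u^2\ge c\eta z^2$. In that case $\Psi\le e^{tz-c\eta z^2/4}$. This is at most $e^{-tz}$, because $2tz\le2z^2/\lambda^2\le c\eta z^2/4$ for large $C_1$.
\end{proof}

\subsection{Lower bound}\label{app:lower}

Fix $\alpha$ and $\delta$ as in Theorem~\ref{thm:lower}, and assume its conditions on $R$ and $n$, with $K$ large. The attack has a parameter $L\ge\log K$ and applies when
\begin{equation}\label{eq:Lcond}
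m_0\le\alpha\tn\le(1-\delta)\frac{a^2\sigma^2}{2L},
\end{equation}
where $m_0$ is a large integer depending only on $\alpha$ and $\delta$. Put $\eta_0=\min\{\delta,1-\alpha\}/8$ and
\[
m=\lceil\alpha\tn\rceil,\quad N=\lceil(1+2\eta_0)\alpha\tn\rceil,\quad\eta=1-\frac mN,\quad t=\frac{\sqrt N}\sigma,\quad\lambda^2=\Big(2+\frac\delta2\Big)L.
\]
Then $N\le\tn$. For large $m_0$ we also have $\eta\in[\eta_0,\frac12]$ and $N\le(1+\delta/2)\alpha\tn$, so $t\lambda\le(1-\delta/8)a$. For large $K$, Lemma~\ref{lem:construct} applies, and property (d) gives
\begin{equation}\label{eq:weak}
|\psi_0(z)|\le\tanh\big((1-\delta/16)a\big)\cosh tz\le\tfrac12\cosh tz.
\end{equation}

\paragraph{The poisoner.}
For $G\subset[N]$ of size $m$, define the orthonormal vectors
\[
e_0=\frac{1_{[N]}}{\sqrt N},\qquad e_G=\frac{1_G-(1-\eta)1_{[N]}}{\sqrt{\eta(1-\eta)N}}.
\]
They satisfy $1_G/\sqrt m=\sqrt{1-\eta}\,e_0+\sqrt\eta\,e_G$. For $v\in\R^N$ write $z=e_0^\top v$ and $u_G=e_G^\top v$. Let $\pi_G$ be the law of $(\varsigma,v)\in\{-1,1\}\times\R^N$ with density
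\begin{equation}\label{eq:piG}
e^{-t^2/2}\big[\cosh tz+\varsigma\psi_0(z)+\varsigma\psi_1(z,u_G)\big]
\end{equation}
relative to the product of the uniform and standard Gaussian laws. By (a) and oddness, this is a probability density.

Under the Gaussian law, conditioning a function of $(z,u_G)$ on $(v_i)_{i\in G}$ is the same as conditioning it on $A=1_G^\top v/\sqrt m$. By (b), the pair $(\varsigma,(v_i)_{i\in G})$ thus has the same law under $\pi_G$ as under the density $e^{\varsigma tz-t^2/2}$. That is, $\varsigma$ is uniform, and given $\varsigma$ the entries in $G$ are i.i.d.\ $\cN(\varsigma/\sigma,1)$.

Draw $\mu$ uniformly from $\{-1,1\}^d$. The poisoner picks $G$ uniformly at random. For each coordinate $j$, it sets $v^{(j)}_i=\ty_i\tx^\circ_{ij}/\sigma$ for $i\in G$, and draws the other entries of $v^{(j)}$ from their conditional law under $\pi_G$ given these and $\varsigma=\mu_j$. It returns $\tx_{ij}=\sigma\ty_iv_i^{(j)}$ for $i\le N$, and $\tx_i=0$ for $i>N$. The points in $G$ are untouched. Given $G$, the pairs $(\mu_j,v^{(j)})$ are i.i.d.\ with law $\pi_G$, independently of the $\ty_i$.

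\paragraph{The null model.}
Let $\pi_0$ be given by~\eqref{eq:piG} without the term $\psi_1$. Consider the observation that consists of $v$, the signs $\ty_i$, and $n+1$ labeled examples, the last of which is the test example. Let $\P_G$ and $\P_0$ be its laws when the pairs $(\mu_j,v^{(j)})$ are drawn from $\pi_G$ and $\pi_0$ respectively, and let $\P_1=\E_G\P_G$.

Under $\pi_0$ we have $\E[\varsigma\mid v]=\psi_0(z)/\cosh tz$. So by~\eqref{eq:weak}, Lemma~\ref{lem:null} applies with $\delta'=\delta/16$. Let $\mathcal F$ be the event that the learner errs on $x-y\nu$, with $\nu$ computed from the training data and the signs $\ty_i$ as in the null model. Since $\|\nu\|_\infty\le\epsilon$,
\begin{equation}\label{eq:F}
\P_0(\mathcal F)\ge\frac12-\frac5{\sqrt R},\qquad\P_1(\mathcal F)\le\text{risk}.
\end{equation}
It remains to compare $\P_1$ with $\P_0$.

\begin{lemma}\label{lem:kernel}
We have $d\P_G/d\P_0=\prod_{j\le d}(1+\Delta_G^{(j)})$, where $\Delta^{(j)}_G$ depends only on the signed data in coordinate $j$. Under $\P_0$ these factors are i.i.d., and $\E_0\Delta_G^{(j)}=0$. With $\beta=e_G^\top e_{G'}$,
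\[
J(G,G'):=\E_0\big[\Delta_G^{(1)}\Delta_{G'}^{(1)}\big]\quad\text{satisfies}\quad
d\,|J(G,G')|\le B\beta^6,\qquad B:=C\,\frac n{n_0}\,N\lambda e^{-\lambda^2/2}.
\]
For independent uniform $G,G'$ and all real $x$, we have $\E e^{x\beta}\le e^{x^2/(2\eta N)}$.
\end{lemma}

\begin{proof}
All labels are uniform and independent of the signed data under both laws, so they do not enter the likelihood ratio. Fix $j$, and let $H=\sigma^{-2}\sum_{i\le n+1}y_ix_{ij}$ and $T=\tanh H$. Relative to its marginal law, the vector $(y_ix_{ij})_{i\le n+1}$ has density $1+\mu_jT$ given $\mu_j$.

Take as reference measure the product of this marginal law and the standard Gaussian law for $v^{(j)}$. Averaging over $\mu_j$, the data in coordinate $j$ have density $e^{-t^2/2}[\cosh tz+T\psi_0+T\psi_1]$ under $\P_G$, and the same without $\psi_1$ under $\P_0$. Hence
\[
\Delta_G^{(j)}=\frac{T\psi_1(z,u_G)}{\cosh tz+T\psi_0(z)},\qquad
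J=e^{-t^2/2}\,\E\,\frac{T^2\psi_1(Z,U)\psi_1(Z,U')}{\cosh tZ+T\psi_0(Z)}.
\]
Here $T$, $Z$ and $(U,U')$ are independent, and $U,U'$ are standard normals with correlation $\beta$.

By (c), the Hermite expansion of $\psi_1(z,\cdot)$ starts at degree six. So $|\E\psi_1(z,U)\psi_1(z,U')|\le\beta^6\E\psi_1(z,U)^2$. Since $n+1\le\sigma^2$, we have $\E T^2\le\E H^2\le4n/\sigma^2$. Using~\eqref{eq:weak}, (e), the inequality $\sinh^2x/\cosh x\le x^2e^{|x|}$, and $t\lambda\le0.6$, we get
\[
|J|\le C\beta^6\frac n{\sigma^2}\,t^2\,\E\big[Z^2e^{t|Z|}1\{|Z|\ge\lambda\}\big]\le C\beta^6\frac{nN}{\sigma^4}\lambda e^{-\lambda^2/2}.
\]
The bound on $d|J|$ follows from $\sigma^4=n_0d$.

Finally, $\eta(1-\eta)N\beta=|G^c\cap G'^c|-\eta^2N$ is a centered hypergeometric variable with $\eta N$ draws. Hoeffding's lemma and $\eta\le\frac12$ give the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
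If $\alpha\tn<m_0$, the poisoner keeps the first $\lceil\alpha\tn\rceil$ points and sets the rest to zero. The learner then sees a function of at most $(1+m_0)n$ labeled examples. Lemma~\ref{lem:null}, with no side information, gives the claim for large $K$.

Otherwise, \eqref{eq:Lcond} holds with $L=\log(K+n/n_0)$. Then $B/N\le C\lambda e^{-\delta L/4}$, which tends to zero as $K\to\infty$, uniformly in the other parameters. Using $|\beta|\le1$ and $e^{B\beta^2}=\E_\zeta e^{\sqrt{2B}\beta\zeta}$, Lemma~\ref{lem:kernel} gives
\[
1+\chi^2(\P_1\,\|\,\P_0)=\E_{G,G'}(1+J)^d\le\E e^{B\beta^2}\le\Big(1-\frac{2B}{\eta N}\Big)^{-1/2}.
\]
For large $K$, the total variation distance between $\P_1$ and $\P_0$ is therefore at most $\delta/2$, and also $5/\sqrt R\le\delta/2$. By~\eqref{eq:F}, the risk is at least $\frac12-\delta$.
\end{proof}

\subsection{Efficient learners and leaked labels}\label{app:props}

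\begin{proof}[Proof of Proposition~\ref{prop:lowdeg}]
Use the attack of Appendix~\ref{app:lower} with $\delta=0.1$, $L=\log K$ and $c_\alpha=0.45/\log K$. Condition~\eqref{eq:Lcond} holds for large $K$, and part (i) is~\eqref{eq:F}.

A polynomial of degree $D$ is a sum of terms, each of which involves the labels and at most $D$ of the $d$ coordinates. Expand
\[
\frac{d\P_1}{d\P_0}=\sum_{\mathcal J\subset[d]}\E_G\prod_{j\in\mathcal J}\Delta_G^{(j)}.
\]
Under $\P_0$ the summands are orthogonal, and those with $|\mathcal J|>D$ are orthogonal to $p$. By Cauchy--Schwarz and Lemma~\ref{lem:kernel},
\[
\frac{(\E_1p-\E_0p)^2}{\operatorname{Var}_0p}\le\sum_{i=1}^D\binom di\E J^i\le\sum_{i=1}^D\frac{B^i\,\E\beta^{6i}}{i!}\le\sum_{i=1}^D\Big(\frac{CBD^2}{\eta^3N^3}\Big)^i.
\]
The last step uses the sub-Gaussian moment bound $\E\beta^{6i}\le(Ci/(\eta N))^{3i}$. Now $B\le CRN$, $N\ge c_\alpha n_0R/2$ and $\eta\ge\eta_0$. So the ratio of the geometric series is at most $C'_\alpha D^2/(n_0R)=C'_\alpha D^2/(\epsilon\sigma)^2$, which proves (ii).
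\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leak}]
Draw $\mu$ uniformly from the sphere of radius $\sqrt d$. Let $w$ be the orthogonal projection of $\mu$ onto the line through $\hat\mu$, and let $\mu'=2w-\mu$. The poisoner replaces a uniformly random half of the pool with fresh inputs from the model with mean $\mu'$.

Given the labeled sample, the density of $\mu$ on the sphere is proportional to $\exp(n\hat\mu^\top\mu/\sigma^2)$. This is invariant under the reflection $\mu\mapsto\mu'$. The law of the pool is symmetric in $\mu$ and $\mu'$. Hence $(\mu,\mu')$ is exchangeable given everything the learner sees.

Suppose $\|w\|_\infty\le\epsilon$, and perturb the test point by $-yw$. Its conditional mean becomes $y(\mu-w)$ under $\mu$, and $-y(\mu-w)$ under $\mu'$. These are the same distribution with opposite labels, so $\err_\mu(f)+\err_{\mu'}(f)\ge1$ for every $f$. The risk is thus at least $\frac12\P(\|w\|_\infty\le\epsilon)$.

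With probability tending to one as $R\to\infty$, we have $|\mu^\top\hat\mu|\le2d$ and $\|\hat\mu\|\ge\tau\sqrt d/2$, so $\|w\|\le4\sqrt d/\tau$. The direction of $\hat\mu$ is uniform, so $\|w\|_\infty\le2\|w\|\sqrt{(\log d)/d}$ except with probability $2/d$. On these events $\|w\|_\infty\le8\sqrt{n\log d}/\sigma\le\epsilon$.
\end{proof}

\end{document}
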